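# BFGS Without Symmetry or Definiteness for Strongly Convex Euclidean and Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the BFGS method with matrices that need not be symmetric or positive definite. The Wolfe line search has $c_1<1/2$, tries the unit step first, and may reverse the search direction. A direction exactly orthogonal to the gradient is perturbed by an arbitrarily small amount. We prove that on a strongly convex function on $\mathbb R^n$ with locally Lipschitz Hessian, the method converges globally and Q-superlinearly from every invertible initial matrix. The proof uses a polynomial in the gradient and the matrix that, on a quadratic, contracts by a fixed factor at every step.**

**We then treat the Riemannian BFGS algorithm of Qi, Gallivan and Absil, in which a nonisometric vector transport can destroy both symmetry and definiteness. For a second-order retraction, we determine the smooth transports for which all runs with vanishing steps, in a compact region where the Hessian is positive definite, converge superlinearly from every invertible initial operator. They are exactly the transports that agree to first order with a scalar multiple of parallel transport. Orthogonal projection and all isotropic transporters qualify.**

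## I. INTRODUCTION

Qi, Gallivan and Absil [1] study a Riemannian BFGS algorithm, RBFGS, that moves its Hessian approximation between tangent spaces by the similarity $\mathcal T\mathcal B\mathcal T^{-1}$, where $\mathcal T$ is a vector transport. They show that isometric transports preserve symmetry. They also observe that orthogonal projection, which is cheaper and not isometric, performs equally well in their experiment. They suggest that symmetry is not needed for fast convergence and leave the analysis open. The difficulty is already present in $\mathbb R^n$, since the global theory of BFGS does not apply to a nonsymmetric or indefinite matrix.

Powell's convergence theorem [2] uses the trace and determinant of a symmetric positive definite matrix. So do the potential of Byrd and Nocedal [3] and the explicit rates in [4]–[7]. The bounded deterioration theory of [8] admits nonsymmetric matrices, but it starts near the solution with a matrix near the Hessian. Shea and Schmidt [9] use Wolfe steps of either sign with indefinite matrices. Their convergence result assumes that the directions stay uniformly away from orthogonality to the gradient.

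On manifolds, Gabay [10] uses parallel transport. The analyses of Ring and Wirth [11] and of Huang, Gallivan and Absil [12], [13] keep the operator symmetric positive definite. They combine an isometric transport with, respectively, the differentiated retraction, a locking condition, or a cautious update. The recent method of [14] avoids transports by working in coordinates.

In this paper we give up both symmetry and definiteness. With the line search and conventions of Section II, and for costs with locally Lipschitz Hessian, we obtain three results.

(i) For strongly convex costs on $\mathbb R^n$, Powell's theorem on global and superlinear convergence holds for every invertible initial matrix. To our knowledge this is new even for symmetric indefinite matrices.

(ii) For every smooth retraction and transport, RBFGS with short steps converges superlinearly from a neighborhood of a nondegenerate minimizer. The neighborhood and the bound on the steps do not depend on the initial operator.

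(iii) For a second-order retraction, we give a necessary and sufficient condition on the transport for the global result. This concerns runs with vanishing steps in a compact region where the Hessian is positive definite, started from an arbitrary invertible operator. Isometry is neither necessary nor sufficient.

Section II fixes the algorithm and Section III states the results. Section IV analyzes the update for general matrices, and Section V deduces the convergence theorems. Section VI proves that the condition in (iii) is necessary. Section VII applies the results to the transports of [1].

## II. A REVIEW OF RBFGS

Let $M$ be a smooth Riemannian manifold of dimension $d$ with metric $\langle\cdot,\cdot\rangle$, a smooth retraction $R$, and a smooth associated vector transport $\mathcal T$; see [15]. Throughout, $f$ has a locally Lipschitz Hessian, $F=\operatorname{grad}f$, and $F_k=F(x_k)$. We write $v^\flat=\langle v,\cdot\rangle$ and use $*$ for adjoints. Fix
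$$0<c_1<\tfrac12,\qquad c_1<c_2<1,\qquad \theta=\max\{c_2,\,1-2c_1\}<1 .$$

For a step $\xi\in T_xM$ let $\varphi(t)=f(R_x(t\xi))$. The line search uses the conditions
$$\langle F(x),\xi\rangle<0,\qquad \varphi(1)\le f(x)+c_1\langle F(x),\xi\rangle, \tag{1}$$
$$\langle \mathcal T_\xi^{-1}F(R_x\xi),\xi\rangle\ge c_2\langle F(x),\xi\rangle, \tag{2}$$
$$\varphi'(1)\ge c_2\langle F(x),\xi\rangle. \tag{3}$$
Condition (2) is the curvature condition of [1], and (3) is the classical one. We allow either. If $f$ is bounded below, every descent direction contains a step satisfying (1) and (3) [16, Lemma 3.1].

**Algorithm 1** RBFGS with signed step sizes

1: Given: $x_0\in M$ and any invertible operator $\mathcal B_0$ on $T_{x_0}M$.

2: **for** $k=0,1,2,\dots$, while $F_k\neq0$, **do**

3: Solve $\mathcal B_k\eta_k=-F_k$.

4: Choose $\alpha_k\in\mathbb R$ such that $\xi_k=\alpha_k\eta_k$ satisfies (1) and at least one of (2), (3). Take $\alpha_k=1$ if $\eta_k$ satisfies all three. Set $x_{k+1}=R_{x_k}(\xi_k)$.

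5: With $\mathcal T_k=\mathcal T_{\xi_k}$, set $s_k=\mathcal T_k\xi_k$, $y_k=F_{k+1}-\mathcal T_kF_k$ and $\tilde{\mathcal B}_k=\mathcal T_k\mathcal B_k\mathcal T_k^{-1}$.

6: Set
$$\mathcal B_{k+1}=\tilde{\mathcal B}_k-\frac{\tilde{\mathcal B}_ks_ks_k^\flat\tilde{\mathcal B}_k}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}+\frac{y_ky_k^\flat}{\langle y_k,s_k\rangle}. \tag{4}$$

7: **end for**

The update is that of [1]. The step size is negative only when $\eta_k$ is an ascent direction, as in [9]. Two conventions cover the cases in which the formulas have no meaning.

- If $\langle F_k,\eta_k\rangle=0$, we replace $\mathcal B_k$ by $\mathcal B_kQ_k$, with $Q_k=I-\tau F_k\eta_k^\flat$, and repeat line 3. Any $\tau\ne0$ removes the orthogonality. We take $\tau$ so small that $\|Q_k-I\|\le1/2$ and, if $k\ge1$, $\|Q_k-I\|\le\|\xi_{k-1}\|$. In all other iterations $Q_k=I$.
- If $\mathcal T_k$ is singular or a denominator in (4) vanishes, $\mathcal B_{k+1}$ may be any invertible operator.

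If the algorithm stops, it has found a critical point. We call an infinite sequence that it generates a *run*. Every tail of a run is a run.

Let $\mathcal H_k=\mathcal B_k^{-1}$. Multiplying out shows, without any symmetry, that the inverse of (4) is
$$\mathcal H_{k+1}=V_k^*\,\mathcal T_k\mathcal H_k\mathcal T_k^{-1}V_k+\frac{s_ks_k^\flat}{\langle y_k,s_k\rangle},\qquad V_k=I-\frac{y_ks_k^\flat}{\langle y_k,s_k\rangle}. \tag{5}$$
If $\langle y_k,s_k\rangle\ne0$ but $\langle s_k,\tilde{\mathcal B}_ks_k\rangle=0$, the right side of (5) annihilates $\tilde{\mathcal B}_ks_k$. Thus (4) is defined whenever (5) is defined and invertible.

## III. CONVERGENCE RESULTS

A *nondegenerate minimizer* is a critical point with positive definite Hessian.

*Definition 3.1:* A run *converges superlinearly* if there is a nondegenerate minimizer $x^*$ such that
$$\sum_k\Big(\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}\Big)^2<\infty,$$
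$\alpha_k=1$ for all large $k$, and $\|\mathcal B_k\|$ and $\|\mathcal B_k^{-1}\|$ are bounded.

*Theorem 3.2:* Let $M=\mathbb R^n$, $R_x(\xi)=x+\xi$ and $\mathcal T=I$, and let $f$ be strongly convex. For every $x_0$ and every invertible $\mathcal B_0$, every run converges superlinearly. Moreover,
$$\|\nabla f(x_k)\|\le(1+\|\mathcal B_0\|)^{n-1}\,\theta^k\,e^{C(1+\sqrt k)},$$
where $C$ depends only on $f,x_0,c_1,c_2$.

*Theorem 3.3:* Let $x^*$ be a nondegenerate minimizer, and let $R$ and $\mathcal T$ be arbitrary. There are a neighborhood $\mathcal V$ of $x^*$ and constants $\delta,C>0$ and $q<1$, all independent of $\mathcal B_0$, with the following property. Every run with $x_0\in\mathcal V$ and $\|\xi_k\|\le\delta$ for all $k$ converges superlinearly to $x^*$ and satisfies
$$\|F_k\|\le C(1+\|\mathcal B_0\|)^{d-1}q^k\|F_0\|. \tag{6}$$
In particular, a run with $\xi_k\to0$ that accumulates at $x^*$ converges superlinearly to it.

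Away from critical points the transport matters. Its first-order deviation from parallel transport is the bilinear map
$$\Gamma_x(u,v)=\frac{D}{dt}\mathcal T_{tu}v\Big|_{t=0},\qquad u,v\in T_xM,$$
where $D/dt$ is the Levi-Civita derivative along $t\mapsto R_x(tu)$. Let $r_x(u)$ be the initial covariant acceleration of that curve. The retraction is *second order* if $r=0$.

*Definition 3.4:* The transport is *nearly parallel* if there is a vector field $\lambda$ such that $\Gamma_x(u,v)=\langle\lambda_x,u\rangle v$ for all $x,u,v$.

*Theorem 3.5:* Let $R$ be second order.

(a) Let $\mathcal T$ be nearly parallel. Suppose that a run stays in a compact set, that $\xi_k\to0$, and that $\operatorname{Hess}f(x)$ is positive definite on $F(x)^\perp$ at each accumulation point $x$. Then the run converges superlinearly.

(b) Suppose that $\mathcal T$ is not nearly parallel. Then there are a smooth $f$, a point $\bar x$ with $F(\bar x)\ne0$ and $\operatorname{Hess}f(\bar x)\succ0$, and a run with $\xi_k\to0$ and $x_k\to\bar x$. This run has positive step sizes, satisfies (1) and (3), and uses neither convention.

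The operators constructed for (b) are indefinite, so (b) makes no claim about positive definite $\mathcal B_0$. Strong convexity along the retraction implies all the assumptions on the run in (a).

*Corollary 3.6:* Let $R$ be second order and $\mathcal T$ nearly parallel. Suppose that $\mathcal L=\{x:f(x)\le f(x_0)\}$ is compact and that, for some $\mu>0$,
$$f(R_x\xi)\ge f(x)+\langle F(x),\xi\rangle+\mu\|\xi\|^2\quad\text{whenever }x,\ R_x\xi\in\mathcal L. \tag{7}$$
Then, for every invertible $\mathcal B_0$, every run converges superlinearly.

## IV. THE UPDATE WITHOUT SYMMETRY

Take $\mathcal B_k=\operatorname{diag}(1,-1)$, $\mathcal T_k=I$, and $s_k=y_k$ close to $(1,1)^T$. Then $\mathcal B_{k+1}$ is arbitrarily large. Hence no coercive function of the matrix alone can decrease under (4). We use a function of the matrix and the gradient together.

### A. A Model Iteration

In this section $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. Given $g\neq0$, an invertible $B$, and $\alpha\in\mathbb R$, put
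$$H=B^{-1},\quad p=Hg,\quad u=p/|p|,\quad P=I-uu^T,\quad \beta=u^TBu.$$
Assume $\beta\ne0$ and let $t=1-\alpha/\beta$. A BFGS step for the cost $\frac12|x|^2$ is
$$g^+=g-\alpha p,\qquad H^+=PHP+uu^T,\qquad B^+=(H^+)^{-1}. \tag{8}$$
The exact step size is $\beta$, and the Wolfe conditions imply $|t|\le\theta$.

Rotating $u$ to a coordinate vector shows that every matrix $X$ satisfies
$$\det(PXP+uu^T)=u^T\operatorname{adj}(X)\,u, \tag{9}$$
where $\operatorname{adj}$ is the adjugate. In particular, $0\preceq X\preceq X'$ implies $\operatorname{adj}X\preceq\operatorname{adj}X'$.

Let $E=H-I$ and $v=PEu$. Then
$$u^Tg=\beta|p|,\qquad \det H^+=\beta\det H,\qquad p^+:=H^+g^+=\beta|p|\,(tu-v). \tag{10}$$
The first identity follows from $Bu=g/|p|$ and the second from (9). For the third, $u^Tg^+=t\beta|p|$, and $PHg=0$ gives $PHPg^+=PHPg=-(u^Tg)v$.

*Definition 4.1:* A *model sequence* with errors $\varepsilon_k$ consists of triples $(g_k,B_k,\alpha_k)$ as above such that $|t_k|\le\theta+\varepsilon_k$ and
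$$g_{k+1}=Y_kg_k^+,\qquad B_{k+1}=Y_kB_k^+Z_k .$$
Here $Y_k,Z_k$ are invertible, and $\|Y_k-I\|$, $\|Y_k^{-1}-I\|$ and $\|Z_k-I\|$ are at most $\varepsilon_k$.

### B. A Lyapunov Function

Define
$$N(B)=BB^T+\theta^{-2}(I-B)(I-B)^T,\qquad \Omega(g,B)=g^T\operatorname{adj}\big(N(B)\big)\,g .$$
Since $\frac12I\preceq N(B)\preceq2\theta^{-2}(1+\|B\|)^2I$, we have
$$2^{1-d}|g|^2\le\Omega(g,B)\le\big(2\theta^{-2}(1+\|B\|)^2\big)^{d-1}|g|^2. \tag{11}$$

*Theorem 4.2:* For every step (8) there is $\omega\ge0$ such that
$$\frac{\Omega(g^+,B^+)}{\Omega(g,B)}=\frac{t^2+\omega}{1+\theta^{-2}\omega}\le\max\{t^2,\theta^2\}.$$

*Proof:* Let $W=I+\theta^{-2}EE^T$, and define $W^+$ in the same way from $E^+=H^+-I=PEP$. Since $BE=I-B$, we have $N(B)=BWB^T$. Therefore
$$\Omega(g,B)=\frac{\det W\cdot p^TW^{-1}p}{(\det H)^2}=\frac{|p|^2\det(PWP+uu^T)}{(\det H)^2}, \tag{12}$$
by (9). Inserting $I=P+uu^T$ between $E$ and $E^T$ gives
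$$PWP+uu^T=W^++\theta^{-2}vv^T .$$
With $\omega=v^T(W^+)^{-1}v$, it follows that
$$\Omega(g,B)=\frac{|p|^2\det W^+}{(\det H)^2}\,(1+\theta^{-2}\omega).$$

Now apply the first equality in (12) to $(g^+,B^+)$. We have $W^+u=u$ and $v\perp u$, and the factors $\beta$ in (10) cancel. Hence
$$\Omega(g^+,B^+)=\frac{|p|^2\det W^+}{(\det H)^2}\,(t^2+\omega).$$
The quotient is a weighted mean of $t^2$ and $\theta^2$. ∎

*Theorem 4.3:* Every model sequence satisfies
$$|g_k|\le\Big(\frac{2(1+\|B_0\|)}{\theta}\Big)^{d-1}\theta^k\exp\Big(\frac{5d}{\theta}\sum_{i<k}\varepsilon_i\Big)|g_0|. \tag{13}$$

*Proof:* Let $Y,Z$ satisfy the bounds of Definition 4.1 with error $\varepsilon$. For any $g$ and $B$,
$$\Omega(Yg,YBZ)=(\det Y)^2\,g^T\operatorname{adj}(N')\,g,\qquad N'=Y^{-1}N(YBZ)Y^{-T}.$$
For $x\in\mathbb R^d$ put $z=B^Tx$. Then
$$\sigma^2:=x^TN(B)x=|z|^2+\theta^{-2}|x-z|^2,\qquad x^TN'x=|Z^Tz|^2+\theta^{-2}|Y^{-T}x-Z^Tz|^2 .$$
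Since $|z|\le\sigma$ and $|x|\le2\sigma$, the triangle inequality gives $(x^TN'x)^{1/2}\le(1+4\varepsilon/\theta)\sigma$. By monotonicity of the adjugate,
$$\Omega(Yg,YBZ)\le(1+\varepsilon)^{2d}(1+4\varepsilon/\theta)^{2d-2}\,\Omega(g,B).$$
Together with Theorem 4.2 this yields
$$\Omega(g_{k+1},B_{k+1})\le\theta^2e^{10d\varepsilon_k/\theta}\,\Omega(g_k,B_k).$$
Iterate and apply (11). ∎

### C. Superlinear Convergence

The main task is to exclude that $H_k$ approaches a singular matrix. The first part of the next proof is the Frobenius norm argument of [8], [17]. The second part adds a gradient term to the trace and log-determinant potential of [3], applied to the inverse matrix as in [4].

*Theorem 4.4:* Consider a model sequence with $\sum\varepsilon_k<\infty$. Suppose that, for some $\tau>0$, $\alpha_k=1$ whenever $k$ is large and $|\beta_k-1|\le\tau$. Then $\alpha_k=1$ for all large $k$, the matrices $B_k$ and $H_k$ are bounded, and $\sum|g_{k+1}|^2/|g_k|^2<\infty$.

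*Proof:* Throughout, $k$ is large and constants may depend on the sequence. Let $\delta_k=\|E_k-P_kE_kP_k\|_F$. Then
$$\|E_k^+\|_F^2=\|E_k\|_F^2-\delta_k^2,\qquad |E_ku_k|\le\delta_k,\qquad |E_k^Tu_k|\le\delta_k .$$
From $H_{k+1}=Z_k^{-1}H_k^+Y_k^{-1}$ we get
$$1+\|E_{k+1}\|_F\le(1+C\varepsilon_k)(1+\|E_k^+\|_F).$$
Thus $H_k$ is bounded. It follows that $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\delta_k^2+C\varepsilon_k$, so $\sum\delta_k^2<\infty$.

Fix $\bar\gamma>0$ with $\theta^2+\bar\gamma^2<1$, and define
$$\gamma=|p|/|g|,\qquad \Psi=\operatorname{tr}H-\log|\det H|+\log\min\{\gamma,\bar\gamma\}.$$
Since $\gamma\ge|\det H|/\|H\|^{d-1}$ and $H_k$ is bounded, $\Psi_k$ is bounded below. Multiplication by $Y_k$ and $Z_k$ changes $\Psi$ by $O(\varepsilon_k)$. Dropping the index, the step (8) changes it by
$$\Psi^+-\Psi=-u^TEu-\log|\beta|+\log\frac{\min\{\gamma^+,\bar\gamma\}}{\min\{\gamma,\bar\gamma\}} .$$
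Also, $Eg=p-g$ gives
$$(1-\beta)|p|=u^TEg,\qquad\text{hence}\qquad |1-\beta|\,\gamma\le\delta. \tag{14}$$

*Case 1: $\gamma\le\bar\gamma$.* By (14), $|\beta|\gamma\le\bar\gamma+\delta$. Moreover $|g^+|^2\ge|Pg|^2=(1-\beta^2\gamma^2)|g|^2$. Using $\min\{\gamma^+,\bar\gamma\}\le\gamma^+$ and (10), we obtain
$$\Psi^+-\Psi\le\delta+\frac12\log\frac{(\theta+\varepsilon)^2+\delta^2}{1-(\bar\gamma+\delta)^2}.$$
For large $k$ this is below a fixed negative number.

In the remaining cases $\gamma>\bar\gamma$. Then $\beta=1+O(\delta)$ by (14), so $\alpha=1$. Thus $\beta t=\beta-1$, and (10) gives $|p^+|\le C\delta|p|$.

*Case 2: $\gamma>\bar\gamma$ and $\gamma^+<\bar\gamma/2$.* Here $\Psi^+-\Psi\le C\delta-\log2$, again below a fixed negative number.

*Case 3: $\gamma>\bar\gamma$ and $\gamma^+\ge\bar\gamma/2$.* Here
$$|g^+|=|p^+|/\gamma^+\le C\delta|p|. \tag{15}$$
Substituting $g=p+g^+$ in (14) gives $1-\beta-u^TEu=u^TEg^+/|p|=O(\delta^2)$. Since $-\log\beta=1-\beta+O(\delta^2)$, we get $\Psi^+-\Psi\le C\delta^2$.

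The increases of $\Psi_k$ are therefore summable. Since $\Psi_k$ is bounded below, Cases 1 and 2 occur only finitely often. Eventually $\alpha_k=1$ and, by (15), $|g_{k+1}|\le C\delta_k|g_k|$. Finally, $\Psi_k$ is bounded above and $\gamma_k>\bar\gamma$. So $|\det H_k|$ is bounded away from zero, and $B_k$ is bounded. ∎

## V. CONVERGENCE ANALYSIS

### A. Reduction to the Model

The following Taylor expansions hold as $\xi\to0$, uniformly for $x$ in a compact set and $t\in[0,1]$:
$$\begin{aligned}
\mathcal T_\xi^{-1}F(R_x\xi)-F&=\operatorname{Hess}f[\xi]-\Gamma(\xi,F)+O(\|\xi\|^2),\\
\varphi''(t)&=\langle\operatorname{Hess}f[\xi],\xi\rangle+\langle F,r(\xi)\rangle+O(\|\xi\|^3),\\
\langle\mathcal T_\xi\xi,\mathcal T_\xi F\rangle-\langle\xi,F\rangle&=\langle\Gamma(\xi,\xi),F\rangle+\langle\xi,\Gamma(\xi,F)\rangle+O(\|\xi\|^3).
\end{aligned}\tag{16}$$
Quantities without a base point are evaluated at $x$.

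Let $K$ be compact, and let $A$ be a Lipschitz field of self-adjoint positive definite operators on a neighborhood of $K$. Define the *defect* $\Delta(x,\xi)$ as the least $\Delta\ge\|\xi\|$ such that
$$\begin{aligned}
\|\mathcal T_\xi^{-1}F(R_x\xi)-F-A\xi\|&\le\Delta\|\xi\|,\\
|\varphi''(t)-\langle A\xi,\xi\rangle|&\le\Delta\|\xi\|^2\qquad(0\le t\le1),\\
|\langle\mathcal T_\xi\xi,\mathcal T_\xi F\rangle-\langle\xi,F\rangle|&\le\Delta\|\xi\|^2 .
\end{aligned}$$
Put $a=\langle A\xi,\xi\rangle$ and $b=-\langle F,\xi\rangle$. The second inequality in (1), and either curvature condition, take the respective forms
$$a(1+O(\Delta))\le2(1-c_1)b,\qquad a(1+O(\Delta))\ge(1-c_2)b. \tag{17}$$

*Lemma 5.1:* There is $\Delta_*>0$ with the following property. Suppose that a run has $x_k\in K$ and $\Delta_k:=\Delta(x_k,\xi_k)\le\Delta_*$ for all $k$. Then (4) is always defined, $\|\xi_k\|\le C\|F_k\|$, and (6) holds with some $q<1$. Moreover, multiplication by uniformly bounded operators with uniformly bounded inverses turns $(F_k,\mathcal B_k)$ into a model sequence with the same $\alpha_k$ and with
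$$\varepsilon_k\le C(\Delta_k+\Delta_{k+1}),\qquad \beta_k=(1+O(\Delta_k))\frac{-\langle F_k,\eta_k\rangle}{\langle A\eta_k,\eta_k\rangle}. \tag{18}$$
The constants do not depend on the run.

*Proof:* Identify all the spaces $T_{x_k}M$ with $\mathbb R^d$ by parallel transport of an orthonormal basis along the curves $R_{x_k}(t\xi_k)$. With $A_k=A(x_k)$, we have $\mathcal T_k=I+O(\Delta_k)$ and $A_{k+1}=A_k+O(\Delta_k)$.

For small $\Delta_*$, (17) shows that $a$, $b$ and $\|\xi_k\|^2$ are comparable. In particular $\|\xi_k\|\le C\|F_k\|$. The definition of the defect gives $y_k=A_ks_k+O(\Delta_k\|s_k\|)$ and
$$\langle y_k,s_k\rangle=a(1+O(\Delta_k)),\qquad \langle s_k,\tilde{\mathcal B}_ks_k\rangle=-\alpha_k\langle\mathcal T_k\xi_k,\mathcal T_kF_k\rangle=\alpha_kb(1+O(\Delta_k)).$$
Thus neither denominator vanishes.

Write $s=s_k$ and $w=y_k-A_ks$. The symmetric matrix
$$\bar A_k=A_k+\frac{ws^T+sw^T}{|s|^2}-\frac{w^Ts}{|s|^4}ss^T=A_k+O(\Delta_k)$$
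is positive definite and satisfies $\bar A_ks_k=y_k$. Put
$$S_k=\bar A_k^{1/2},\qquad g_k=S_k^{-1}\mathcal T_kF_k,\qquad B_k=S_k^{-1}\tilde{\mathcal B}_kS_k^{-1}. \tag{19}$$
Then $-\alpha_kp_k=S_ks_k=S_k^{-1}y_k$. Hence $g_k^+=S_k^{-1}F_{k+1}$, and (5) becomes (8). The next triple is obtained with
$$Y_k=S_{k+1}^{-1}\mathcal T_{k+1}S_k,\qquad Z_k=S_kQ_{k+1}\mathcal T_{k+1}^{-1}S_{k+1}^{-1}.$$
Both matrices and their inverses are $I+O(\Delta_k+\Delta_{k+1})$. Furthermore,
$$\beta_k=\frac{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}{\langle y_k,s_k\rangle}=\alpha_k\frac ba\,(1+O(\Delta_k)).$$
By (17), $-(1-2c_1)-O(\Delta_k)\le t_k\le c_2+O(\Delta_k)$. This proves (18). For small $\Delta_*$, (13) now gives (6). ∎

### B. Proofs of the Convergence Theorems

*Proof of Theorem 3.3:* Let $K$ be a small closed ball about $x^*$ and let $A=\operatorname{Hess}f$. On $K$, the point $x^*$ is the strict minimizer and $\|F(x)\|$ is comparable to $\operatorname{dist}(x,x^*)$. By (16),
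$$\Delta(x,\xi)\le C(\|\xi\|+\|F(x)\|). \tag{20}$$

Choose $\varrho,\delta>0$ so that the closed ball of radius $2\varrho$ lies in $K$, and so that $\Delta(x,\xi)\le\Delta_*$ and $\operatorname{dist}(x,R_x\xi)\le\varrho$ whenever $\operatorname{dist}(x,x^*)<\varrho$ and $\|\xi\|\le\delta$. Let $\mathcal V$ consist of the points with $\operatorname{dist}(x,x^*)<\varrho$ at which $f$ is less than its minimum over $\varrho\le\operatorname{dist}(\cdot,x^*)\le2\varrho$. Since $f(x_k)$ decreases, the run stays in $\mathcal V$.

Lemma 5.1 gives (6) and $\|\xi_k\|\le C\|F_k\|$. By (18) and (20), $\sum\varepsilon_k<\infty$.

It remains to check the unit step hypothesis of Theorem 4.4. Let $\tau$ be small, $k$ large and $|\beta_k-1|\le\tau$. By (18), the trial step $\xi=\eta_k$ has $|b/a-1|\le2\tau$. Thus $\|\eta_k\|\le C\|F_k\|$, and the defect of this step tends to zero by (20). Since $1-c_2<1<2(1-c_1)$, the inequalities (17) hold. So $\eta_k$ satisfies (1)–(3), and $\alpha_k=1$. Theorem 4.4 now gives superlinear convergence. The last assertion follows by passing to a tail. ∎

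The unit step rule was used only for short $\eta_k$, so a cap on the step length is harmless. For large $k$ we also have
$$(\mathcal B_k-\operatorname{Hess}f(x_k))\eta_k=-\mathcal T_k^{-1}F_{k+1}+O(\Delta_k\|\eta_k\|)=o(\|\eta_k\|).$$
Thus the Dennis–Moré condition, which [1, Theorem 3.3] gives as a criterion, holds on these runs.

*Proof of Theorem 3.2:* The level set is compact and convex, and (7) holds for some $\mu>0$. Let $b_k=-\langle F_k,\xi_k\rangle$. Then (1) and (7) give
$$\mu\|\xi_k\|^2\le b_k\le\big(f(x_k)-f(x_{k+1})\big)/c_1 . \tag{21}$$
Hence $\sum\|\xi_k\|^2\le C$. The denominators in (4) are $\alpha_kb_k\ne0$ and $y_k^Ts_k>0$.

Use (19) with $\bar A_k$ equal to the mean of $\nabla^2f$ over $[x_k,x_{k+1}]$. Then $t_k=1-y_k^Ts_k/b_k\le c_2$. Also
$$f(x_{k+1})-f(x_k)=-b_k+\tfrac12y_k^Ts_k+O(\|\xi_k\|^3),$$
so (1) and (21) give $t_k\ge-(1-2c_1)-C\|\xi_k\|$. We obtain a model sequence with $\varepsilon_k\le C(\|\xi_k\|+\|\xi_{k+1}\|)$.

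By the Cauchy–Schwarz inequality, $\sum_{i<k}\varepsilon_i\le C\sqrt k$. The stated bound follows from (13). In particular $x_k$ tends to the minimizer, and Theorem 3.3 applies. ∎

*Proof of Theorem 3.5(a):* A critical accumulation point is a nondegenerate minimizer, and then Theorem 3.3 applies. Suppose that no accumulation point is critical. For $\kappa>0$ let
$$A=\operatorname{Hess}f-F\lambda^\flat-\lambda F^\flat+\kappa FF^\flat .$$
This field is self-adjoint and locally Lipschitz. On $F^\perp$ its quadratic form is that of $\operatorname{Hess}f$. The unit tangent vectors at accumulation points form a compact set. Therefore, for large $\kappa$, $A$ is positive definite at all accumulation points, and hence on a compact neighborhood $K$ of them. A tail of the run lies in $K$.

By (16), either curvature condition implies $|\langle F_k,\xi_k\rangle|\le C\|\xi_k\|^2$. Thus
$$A\xi_k=\operatorname{Hess}f[\xi_k]-\Gamma(\xi_k,F_k)+O(\|\xi_k\|^2),\qquad \langle A\xi_k,\xi_k\rangle=\langle\operatorname{Hess}f[\xi_k],\xi_k\rangle+O(\|\xi_k\|^3).$$
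The two $\Gamma$ terms in the last line of (16) add up to $2\langle\lambda,\xi_k\rangle\langle F_k,\xi_k\rangle=O(\|\xi_k\|^3)$. Since $r=0$, we conclude that $\Delta_k=O(\|\xi_k\|)\to0$. Lemma 5.1, applied to a tail, gives $F_k\to0$. This is a contradiction. ∎

*Proof of Corollary 3.6:* The run stays in $\mathcal L$, and (21) gives $\xi_k\to0$. At an accumulation point $f<f(x_0)$, so (7) holds there for all small $\xi$. Since $R$ is second order, $\operatorname{Hess}f\succeq2\mu I$ at that point. Apply Theorem 3.5(a). ∎

## VI. TRANSPORTS THAT ARE NOT NEARLY PARALLEL

We now prove Theorem 3.5(b). Fix a point $\bar x$ at which $\Gamma$ does not have the form in Definition 3.4. We rescale the iteration near $\bar x$ and then find a periodic orbit of its limit.

### A. The Rescaled Iteration

A unit vector $\nu\in T_{\bar x}M$ and a number $h>0$ will be chosen below. Take a smooth $f$ with $F(\bar x)=\nu$ and $\operatorname{Hess}f(\bar x)=hI$. Near $\bar x$, use a smooth orthonormal frame whose last vector is $e_d=F/\|F\|$. On $\mathcal W=\nu^\perp$ define operators $J,J'$ by
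$$\langle Jv,w\rangle=h\langle v,w\rangle-\langle\Gamma(v,\nu),w\rangle,\qquad \langle J'v,w\rangle=h\langle v,w\rangle+\langle\Gamma(v,w),\nu\rangle .$$

For $v\in\mathcal W$, the derivative at $t=0$ of the matrix of $\mathcal T_{tv}$ sends a frame vector $e$ to $\Gamma(v,e)-\nabla_ve$. We have $\nabla_ve_d=hv$. So the $\mathcal W$-part of the last column of this derivative is $-Jv$, and that of its last row is $(J'v)^T$.

Fix a step size $\alpha>0$ and a ratio $\rho$ with $0<|\rho|<1$. Let $D_\epsilon=\operatorname{diag}(1,\dots,1,\epsilon)$, and write the inverse Hessian approximation at $x$ as $D_\epsilon GD_\epsilon$. The step is then
$$\xi=\epsilon D_\epsilon z,\qquad z=-\alpha\|F(x)\|Ge_d=:(v,-\ell),\qquad x^+=R_x(\xi).$$
Define
$$T_L=D_\epsilon^{-1}\mathcal T_\xi D_\epsilon,\qquad T_R=D_\epsilon\mathcal T_\xi D_\epsilon^{-1},$$
$$\hat s=T_Lz,\qquad \hat y=\|F(x^+)\|e_d-\|F(x)\|T_Re_d,\qquad \hat V=I-\frac{\hat y\hat s^T}{\hat y^T\hat s}.$$
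Then $s=\epsilon D_\epsilon\hat s$ and $y=\epsilon D_\epsilon^{-1}\hat y$. With $\epsilon^+=\rho\epsilon$, the update (5) is $D_{\epsilon^+}G^+D_{\epsilon^+}$, where
$$D_\rho G^+D_\rho=\hat V^TT_LGT_R^{-1}\hat V+\frac{\hat s\hat s^T}{\hat y^T\hat s}. \tag{22}$$

The matrix $\mathcal T_\xi-I$ is $\epsilon$ times a smooth function of $(x,G,\epsilon)$. Hence $\Phi:(x,G,\epsilon)\mapsto(x^+,G^+,\epsilon^+)$ extends smoothly to $\epsilon=0$ wherever $\hat y^T\hat s\ne0$. At $x=\bar x$ and $\epsilon=0$ we have $x^+=\bar x$ and
$$T_L=I+e_d(J'v)^T,\qquad T_R^{-1}=I+(Jv)e_d^T,\qquad \hat y=Jv. \tag{23}$$
We call the map $G\mapsto G^+$ given by (22) and (23) the *limit map*.

*Lemma 6.1:* Suppose that the limit map has a periodic orbit of invertible matrices along which $\langle Jv,v\rangle\ne0$ and
$$1-c_2<h\|v\|^2/\ell<2(1-c_1),\qquad 2\alpha\ell\le h\|v\|^2. \tag{24}$$
Then there is a run as in Theorem 3.5(b).

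*Proof:* Let $p$ be the period. Use coordinates $\zeta$ for $(x,G)$ centered at a point of the orbit. Then $\Phi^p(\zeta,\epsilon)=(\Theta(\zeta,\epsilon),\rho^p\epsilon)$, with $\Theta$ smooth and $\Theta(0,0)=0$. We apply the Lyapunov–Perron method.

Let $L=D_\zeta\Theta(0,0)$, and choose $\sigma\in(|\rho|^p,1)$ that is not the modulus of an eigenvalue of $L$. On sequences with the norm $\sup_i\sigma^{-i}|\zeta_i|$, the operator $(\zeta_i)\mapsto(\zeta_{i+1}-L\zeta_i)$ has a bounded right inverse. On the spectral subspace of moduli below $\sigma$, this inverse sends $(w_i)$ to $\sum_{l<i}L^{i-1-l}w_l$. On the complementary spectral subspace it sends $(w_i)$ to $-\sum_{l\ge i}L^{i-1-l}w_l$.

Consider the equation
$$\zeta_{i+1}-L\zeta_i=\Theta(\zeta_i,\rho^{pi}\epsilon_0)-L\zeta_i .$$
The right side has norm $O(|\epsilon_0|)$ at $\zeta=0$. Its Lipschitz constant is arbitrarily small on a small ball when $\epsilon_0$ is small. The contraction principle gives a solution of norm $O(|\epsilon_0|)$.

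For small $\epsilon_0\ne0$ we thus have an orbit of $\Phi$ that stays close to the periodic orbit, with $x_k\to\bar x$ and $\xi_k\to0$. The operators $D_{\epsilon_k}G_kD_{\epsilon_k}$ are invertible and satisfy (5), so their inverses satisfy (4).

Since $R$ is second order, on $0\le t\le\max\{1,1/\alpha\}$ we have
$$\varphi'(0)=-\epsilon_k^2(\ell+o(1)),\qquad \varphi''(t)=\epsilon_k^2(h\|v\|^2+o(1)).$$
Here $v,\ell$ belong to the periodic orbit, and $o(1)\to0$ with $\epsilon_0$, uniformly in $k$. The first part of (24) gives (1) and (3). The second gives $\varphi(1/\alpha)-\varphi(0)\ge-o(1)\epsilon_k^2$, so the unit step violates (1). The orbit is therefore a run. ∎

### B. Two Periodic Orbits

The limit map is unchanged by a change of basis $S$ of $\mathcal W$, extended by $Se_d=e_d$, if $G$ is replaced by $S^{-1}GS^{-T}$ and $J,J'$ by $S^TJS,S^TJ'S$. Suppose that the form $\langle J\cdot,\cdot\rangle$ is nondegenerate on a subspace $\mathcal U\subset\mathcal W$. Completing a basis of $\mathcal U$ by a basis of $\mathcal U'=(J\mathcal U)^\perp\cap\mathcal W$, we may assume that the matrix $J$ maps $\mathcal U$ into itself.

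*Case 1.* Suppose that there are orthonormal $u,\nu$ for which
$$\kappa_1=\langle\Gamma(u,\nu),u\rangle,\qquad \kappa_2=\langle\Gamma(u,u),\nu\rangle$$
are not both zero. Replacing $\nu$ by $-\nu$ changes both signs. Put
$$j=h-\kappa_1,\qquad j'=h+\kappa_2,\qquad m=\frac{j}{1-\rho},\qquad \ell=j'-m,\qquad \alpha=-\rho(1-\rho).$$
We take $\rho<0$ close to zero and choose $h$ as follows.

- If $\kappa_1+\kappa_2\ne0$, make this sum positive. Fix $h\ne\kappa_1$ with $1-c_2<h/(\kappa_1+\kappa_2)<2(1-c_1)$. Then $\ell\to\kappa_1+\kappa_2$ as $\rho\to0$.
- If $\kappa_1+\kappa_2=0$, make $\kappa_2$ positive and let $h=-\rho\kappa_2$. Then $m=\kappa_2$ and $\ell=h$.

In both situations, for small $|\rho|$, we have $\alpha>0$, $j\ne0$ and $\alpha\ell\ne j$, and (24) holds with $v=u$.

Take $\mathcal U=\operatorname{span}(u)$ and $e_1=u$. Then $Je_1=je_1$ and $J'e_1=j'e_1+w$ for some $w\in\mathcal U'$. Let
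$$G=(G_0\oplus I_{\mathcal U'})+e_d\chi^T,\qquad G_0=\begin{pmatrix}1/j&-1/\alpha\\-1/\alpha&\ell/\alpha\end{pmatrix},\qquad \chi=\frac{w}{\rho-1},$$
where $G_0$ acts on $\operatorname{span}(e_1,e_d)$. We have $\det G=(\alpha\ell-j)/(j\alpha^2)\neq0$ and
$$z=e_1-\ell e_d,\qquad \hat s=e_1+me_d,\qquad \hat y=je_1 .$$
The right side of (22) has the same form as $G$. The vector $\chi$ is replaced by $\chi+w=\rho\chi$, and $G_0$ by
$$\begin{pmatrix}1/j&m/j\\ m/j&m^2/j+(j-m)(\ell/j-1/\alpha)\end{pmatrix}=\begin{pmatrix}1/j&-\rho/\alpha\\-\rho/\alpha&\rho^2\ell/\alpha\end{pmatrix}.$$
Thus $G^+=G$.

*Case 2.* Suppose that $\kappa_1=\kappa_2=0$ for all orthonormal pairs. Then the quadratic map $q(u)=\Gamma(u,u)$ is parallel to $u$. The identities $u_iq_l=u_lq_i$ show that $u_i$ divides $q_i$. Hence $q(u)=\langle\lambda,u\rangle u$ for some vector $\lambda$.

Let $\Gamma'(u,v)=\Gamma(u,v)-\langle\lambda,u\rangle v$. The trilinear form $\langle\Gamma'(u,v),w\rangle$ vanishes when $v=u$ and when $w=u$, so it is alternating. It is nonzero by the choice of $\bar x$. Choose orthonormal $u_1,u_2,\nu$ with
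$$h:=-\langle\Gamma'(u_1,\nu),u_2\rangle>0 .$$
Since the form is alternating, $J'=J$.

Take $\mathcal U=\operatorname{span}(u_1,u_2)$ with basis $e_i=h^{-1/2}u_i$. On $\mathcal U$ we then have $J=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. Let $\alpha=1/2$, $\rho=1/\sqrt2$ and $G=G_0\oplus I_{\mathcal U'}$, where, on $\operatorname{span}(e_1,e_2,e_d)$,
$$G_0=\begin{pmatrix}3/2&1/2&-2\\1/2&1/2&0\\-2&0&2\end{pmatrix},\qquad \det G_0=-1 .$$
Then $z=e_1-e_d$, $\hat s=e_1$ and $\hat y=e_1+e_2$. Formula (22) leaves $I_{\mathcal U'}$ unchanged and gives
$$G_0^+=\begin{pmatrix}3/2&-1/2&-\sqrt2\\-1/2&1/2&\sqrt2\\-\sqrt2&\sqrt2&2\end{pmatrix}=\Pi G_0\Pi^T,$$
where $\Pi$ rotates the $(e_1,e_2)$-plane by $-\pi/4$. This rotation commutes with $J$ on $\mathcal U$, so the orbit has period 8. Along it, $h\|v\|^2=\ell=\langle Jv,v\rangle=1$, and (24) holds.

In both cases Lemma 6.1 applies. This proves Theorem 3.5(b). ∎

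## VII. TRANSPORTERS AND SYMMETRY

### A. Isotropic Transporters

Let $M$ be a Riemannian submanifold of $\mathbb R^n$. A *transporter* [1, Definition 4.4] assigns smoothly to nearby $d$-dimensional subspaces $\mathcal X,\mathcal Y$ a linear map $\ell(\mathcal X,\mathcal Y)$. This map sends $\mathcal X$ into $\mathcal Y$, vanishes on $\mathcal X^\perp$, and is the identity on $\mathcal X$ when $\mathcal Y=\mathcal X$. It induces the transport $\mathcal T_\xi=\ell(T_xM,T_{R_x\xi}M)$. The transporter is *isotropic* if $\ell(U\mathcal X,U\mathcal Y)=U\ell(\mathcal X,\mathcal Y)U^T$ for all orthogonal $U$.

*Theorem 7.1:* A transport induced by an isotropic transporter has $\Gamma=0$.

*Proof:* Let $P_{\mathcal X}$ be the orthogonal projector onto $\mathcal X=T_xM$. Write nearby subspaces as graphs $\mathcal Y(Z)$ of linear maps $Z:\mathcal X\to\mathcal X^\perp$. The reflection $2P_{\mathcal X}-I$ fixes $\mathcal X$ pointwise and sends $\mathcal Y(Z)$ to $\mathcal Y(-Z)$. By isotropy, $Z\mapsto P_{\mathcal X}\ell(\mathcal X,\mathcal Y(Z))|_{\mathcal X}$ is even, so its derivative at zero vanishes. Hence $\Gamma_x(u,v)=P_{\mathcal X}\frac{d}{dt}\mathcal T_{tu}v|_{t=0}=0$. ∎

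Orthogonal projection and the canonical-bases transport of [1] are isotropic, and the nearest-point retraction is second order [18]. Theorem 3.5(a) and Corollary 3.6 apply to these choices.

For an isometric transport, $\Gamma(u,\cdot)$ is skew. Such a transport is therefore nearly parallel only if $\Gamma=0$. For example, left translation on $\mathrm{SO}(3)$ with a bi-invariant metric has $\Gamma(u,v)=\frac12[u,v]$ and falls under Theorem 3.5(b).

### B. When Definiteness Is Lost

*Theorem 7.2:* Fix an invertible $\mathcal T_k=\mathcal T$ and vectors $s,y$ with $\langle y,s\rangle>0$. Formula (5) sends every symmetric positive definite $\mathcal H_k$ to a symmetric positive definite operator if and only if $\mathcal T\mathcal T^*$ acts on $s^\perp$ as a scalar.

*Proof:* The operator $V=V_k$ is a projector onto $s^\perp$. The first term of (5) is $(\mathcal T^*V)^*\mathcal H_k(\mathcal T^{-1}V)$. If $\mathcal T\mathcal T^*=c$ on $s^\perp$, then $c>0$ and $\mathcal T^*V=c\,\mathcal T^{-1}V$. The first term is then symmetric positive semidefinite with kernel $\operatorname{span}(y)$, and the second term is positive on $y$.

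Otherwise some nonzero $w\perp s$ is not an eigenvector of $\mathcal T\mathcal T^*$. Then $\mathcal T^*w$ and $\mathcal T^{-1}w$ are linearly independent. A suitable symmetric positive definite $\mathcal H_k$ therefore gives
$$\langle w,\mathcal H_{k+1}w\rangle=\langle\mathcal T^*w,\mathcal H_k\mathcal T^{-1}w\rangle<0 .\qquad∎$$

On the unit sphere, the projection transport satisfies $\mathcal T\mathcal T^*=I$ on $s^\perp=\{x,\xi\}^\perp$. In the experiment of [1], a symmetric $\mathcal B_0$ thus produces symmetric $\mathcal B_k$, and only the intermediate operators $\tilde{\mathcal B}_k$ lose symmetry.

This property already fails on a product of circles. With the nearest-point retraction, the projection transport there is $\operatorname{diag}\big((1+\xi_i^2)^{-1/2}\big)$. It violates the condition of Theorem 7.2 whenever two nonzero components of $\xi$ differ in modulus.

## VIII. CONCLUSION

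With signed Wolfe steps, BFGS converges globally and superlinearly from every invertible matrix on strongly convex functions with locally Lipschitz Hessian. The function $\Omega$ behind this result is stable under multiplication of the matrix on both sides, which is the effect of a vector transport. For RBFGS, this gives local superlinear convergence for every smooth transport when the steps are short. For second-order retractions, the nearly parallel transports are exactly those for which the global statement in Theorem 3.5(a) holds.

Unlike Powell's theorem for positive definite matrices, our results do not cover general convex costs with degenerate Hessians. We have also not determined which further transports give global convergence when $\mathcal B_0$ is required to be positive definite.
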